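\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1}~}

\title{Shannon Capacity and the Sample Complexity\\ of Invariant Prediction under Random Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariant prediction looks for features whose relation to an outcome is the same in every environment. \citet{wu} showed that a Bayesian posterior for these features contracts at a rate set by a margin $\mu_{\min}$, which they read as a measure of heterogeneity. We compute the exponential order of this margin for a linear Gaussian causal model on any graph. Candidate sets have up to $k$ features, and each of $E=\ee^{kR+o(k)}$ environments shifts every feature by an independent Gaussian amount on the scale of $\tau$ noise standard deviations. Under mild growth and non-degeneracy conditions, $\mu_{\min}=\ee^{-kF(R)+o(k)}$ in probability. Here $F$ is a coding exponent of the Gaussian channel, positive exactly below the capacity $\frac12\log(1+\tau^2)$. This exponent also determines the sample complexity of confidence sets that must be valid for Gaussian invariant features and an arbitrary outcome mechanism. In total, $\ee^{k\max\{R,F(R)\}+o(k)}$ observations are necessary, and they suffice for a test that knows none of the parameters. The best choice of $E$ still costs $(1+\tau^2/2)^{k/4+o(k)}$, so stronger shifts make the problem exponentially harder. The threshold in $E$ extends to nonlinear causal models with invertible noise, independent light-tailed interventions and a finite-valued outcome. Holding out whole environments avoids the barrier when the true mechanism and the local models can be learned.

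\medskip\noindent\textit{Keywords:} Channel Capacity; Error Exponents; Invariant Prediction; Overlap.
\end{abstract}

\section{Introduction}

Data gathered under several conditions can reveal which predictors of an outcome are stable and, under causal assumptions, which are its direct causes. Invariant causal prediction \citep[ICP,][]{peters} seeks a set of features given which the outcome has one conditional distribution in all environments. The principle places no restriction on that distribution, and much of its appeal comes from this generality.

A study built on this principle has to be designed. A laboratory that perturbs cells must decide how many conditions to run, how strongly to perturb, and how many cells to measure. \citet{wu} gave these questions a quantitative form. Their Bayesian Invariant Prediction (BIP) compares the outcome's conditional distribution in each environment with a pooled conditional. With $n$ observations in each of $E$ environments, they bound its posterior error by a multiple of $\exp(-\kappa nE\mu_{\min})$ for $\kappa<1$. The margin $\mu_{\min}$ is the smallest discrepancy between local and pooled conditionals among non-invariant sets.

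They interpret $\mu_{\min}$ as heterogeneity. In their simulations with three features, it grows with the number of environments and with the share of perturbed features. Their theory holds the distribution fixed. It leaves open how large the margin is when there are many features, and whether another method could manage with less data.

In this paper we answer both questions, to first order in the exponent, for randomly shifted linear Gaussian models that are analyzed without a model for the outcome mechanism. Under a non-degeneracy condition, the answer depends on neither the graph nor its coefficients. It also reverses the low-dimensional picture: below an explicit threshold in $E$, larger shifts give an exponentially smaller margin.

Why does channel coding appear? The $E$ shift vectors form a random codebook, and a feature vector is a noisy copy of one codeword. Below capacity, the environment can be decoded from any large set of features. The pooled conditional then decodes the environment and applies that environment's own regression. The set looks invariant even if it omits causes and includes effects. Only observations on which decoding is ambiguous carry evidence against it, and their frequency is governed by a coding exponent.

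Our contributions are the following.
\begin{enumerate}
\item For non-degenerate linear Gaussian models with independent Gaussian shifts proportional to the noise, we find the exact exponent of $\mu_{\min}$ at every exponential growth rate of $E$ (Theorem~\ref{thm:margin}).
\item In the same models, we find the exact exponent of the sample size needed by confidence sets that are valid for Gaussian invariant features and every outcome mechanism. A data-driven test attains it (Theorem~\ref{thm:sample}). Subexponential samples remain insufficient even if the mechanism is linear up to a term with a suitable vanishing Lipschitz constant (Proposition~\ref{prop:smooth}).
\item For nonlinear causal models with invertible noise, independent light-tailed interventions and a finite-valued outcome, we locate the threshold in $\log E$ within $O(\sqrt{p\log p})$, where $p$ is the number of features (Theorem~\ref{thm:general}).
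\item We show that a version of BIP that holds out environments contracts at a rate set by a population margin, provided the true mechanism and the local models are learned well (Theorem~\ref{thm:held}).
\end{enumerate}

Section~\ref{sec:model} sets out the model and the test. Section~\ref{sec:theory} states the results and Section~\ref{sec:disc} discusses their limits. The longer proofs are in the Supplementary Material.

\subsection{Related works}

\citet{heinze} extended ICP to nonlinear models. \citet{fair} proved that neural networks can recover an invariant regression function from as few as two environments. Their selection guarantee involves a least-squares analogue of $\mu_{\min}$. The kernel guarantee of \citet{patel} assumes a margin, and that paper notes that interventions can separate the environments' feature distributions. To our knowledge, no earlier work determines the high-dimensional exponent of such a margin or the matching sample complexity.

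Several negative results are related. \citet{damour} showed that overlap is a strong requirement in high dimensions, and loss of overlap is the phenomenon we quantify. \citet{rosenfeld} built nonlinear predictors that nearly satisfy invariant risk minimization yet fail on distant test environments. \citet{shah} showed that conditional independence cannot be tested without assumptions. Our null hypothesis restricts the feature distribution, in the spirit of \citet{candes}, so powerful tests exist and the question is their cost. \citet{gu} proved computational hardness, whereas our barrier is statistical. \citet{goddard} used Gaussian channels to bound the error of linear ICP. In their analogy the message is the support; in ours it is the environment.

The coding tools are classical. Our upper bounds follow \citet{gallager}. The function $F$ is the exponent of a typical random code, a notion studied by \citet{barg} and \citet{merhav18,merhav19}. The argument above capacity is soft covering \citep{han,hayashi}. We prove the versions we need. What we add is the reduction from every graph and feature set to one channel, a lower bound that holds for all non-invariant sets at once, and a test that attains it.

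\section{Invariant Prediction under Random Shifts}\label{sec:model}

\subsection{Multi-environment data and the invariance margin}

We observe $n$ independent pairs $(x,y)$, with $x\in\mathbb R^p$, from each of the distributions $p_1,\dots,p_E$. Write $N=nE$, and let $P$ be the law of the whole sample. A selector $z\in\{0,1\}^p$ picks a subvector $x^z$ of length $|z|$, and $x^{-z}$ denotes the rest. The selector is \emph{invariant} if $p_e(y\mid x^z)$ does not depend on $e$. The candidates are $\cZ=\{z:|z|\le k\}$, where $k=p$ is allowed.

Following \citet{wu}, define the pooled conditional and its discrepancy by
\[
g(y\mid x^z)=\frac{\sum_e p_e(x^z,y)}{\sum_e p_e(x^z)},\qquad
\mu(z)=\frac1E\sum_{e}\Ex_{p_e(x^z)}\KL\big(p_e(y\mid x^z)\,\|\,g(y\mid x^z)\big).
\]
The margin $\mu_{\min}$ is the minimum of $\mu(z)$ over non-invariant $z\in\cZ$. It agrees with theirs when the invariant selector is unique. Under a uniform prior on $\cZ$, their posterior is proportional to
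\[
\Lambda(z)=\prod_{e,i}\frac{g(y_{ei}\mid x^z_{ei})}{p_e(y_{ei}\mid x^z_{ei})}.
\]
We call it the \emph{ideal posterior}, because it uses the true conditionals.

\begin{proposition}[Meaning of the discrepancy]\label{prop:basic}
Let the label $e$ be uniform. Then $\mu(z)=I(y;e\mid x^z)\le H(e\mid x^z)$. Let $P^z$ be the law of the sample when each $p_e$ is replaced by $p_e(x^z)\,g(y\mid x^z)\,p_e(x^{-z}\mid x^z,y)$. Then $z$ is invariant under $P^z$, and $\mathrm{TV}(P,P^z)\le\sqrt{N\mu(z)/2}$.
\end{proposition}
\begin{proof}
Under the joint law of $(e,x,y)$, the conditional of $y$ given $x^z$ is $g$. This gives the first claim. The likelihood ratio of $P^z$ to $P$ is $\Lambda(z)$, so $\KL(P\|P^z)=N\mu(z)$. Now apply Pinsker's inequality.
\end{proof}

\subsection{A random-shift model}

\begin{assumption}[Random shifts]\label{as:shift}
In environment $e$, the column vector $(x,y)$ solves
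\[
(x,y)=B\,(x,y)+\Gamma(\varepsilon+\theta_e),\qquad \varepsilon\sim\cN(0,I_{p+1}).
\]
Here $B$ is the weight matrix of a directed acyclic graph and $\Gamma$ is positive diagonal. The outcome coordinate of $\theta_e$ is zero. Its feature coordinates are $\cN(0,\tau^2)$, independent across features and environments.
\end{assumption}

Probabilities include the draw of the shifts unless we condition on them. All environments share one covariance matrix. So the regression of $y$ on $x^z$ has a common slope $\beta_z$ and a common residual variance $\sigma_z^2$:
\[
p_e(y\mid x^z)=\cN\big(\beta_z^\top x^z+\sigma_zc_e,\ \sigma_z^2\big).
\]
The standardized intercepts $c_e=c_e(z)$ are independent centered Gaussians. Let $\Delta(z)$ be their standard deviation. For $E\ge2$, almost surely $z$ is invariant exactly when $\Delta(z)=0$. The selector $z^*$ of the outcome's parents is invariant.

\begin{assumption}[Growth]\label{as:growth}
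We let $k\to\infty$ with $\tau>0$ fixed, $k\le p\le\ee^k$ and $E\ge k^3$. The limits $R=\lim k^{-1}\log E$ and $\nu=\lim k^{-1}\log N$ exist and are finite.
\end{assumption}

\begin{assumption}[Non-degeneracy]\label{as:nondeg}
Put $\delta=\ee^{-\sqrt k}$. Every non-invariant $z\in\cZ$ has $\Delta(z)\ge\delta$, at least one of them has $|z|\ge k-1$, and $z^*\in\cZ$.
\end{assumption}

The graph and its weights may otherwise vary freely with $k$. Note that $|\cZ|\le\ee^{2k^2}$. Assumption~\ref{as:nondeg} excludes almost exact cancellations, which would trouble a linear analysis too.

For an example, let each feature be either a root parent of $y$ or a child of $y$ alone, with unit weights and noise scales. If $z$ omits $i$ parents and includes $j$ children, direct calculation gives
\begin{equation}\label{eq:star}
\Delta(z)^2=\tau^2\Big(1-\frac{1}{(1+i)\{1+j(1+i)\}}\Big).
\end{equation}
So $z^*$ is the only invariant selector, and every other selector has $\Delta(z)^2\ge\tau^2/2$.

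\subsection{Confidence sets with an unrestricted mechanism}

\begin{definition}[Validity]\label{def:valid}
Let $\cP_z$ contain all multi-environment laws under which $z$ is invariant and $x^z$ is Gaussian, with environment-specific means and a common nonsingular covariance. A data-dependent set $\hC\subseteq\cZ$ is \emph{valid at level $\alpha$} if, for every $z\in\cZ$ and every law in $\cP_z$, it contains $z$ with probability at least $1-\alpha$.
\end{definition}

The class $\cP_z$ leaves both the outcome mechanism and the remaining features unrestricted. Our lower bounds apply a fortiori to procedures that are valid over larger classes. Given $\hC$, ICP reports the features common to all its members.

\parhead{The overlap test.} We divide the environments into those with high and low intercepts, and compare outcomes where the two groups overlap. The weights below are the matching weights of \citet{li}. Split each environment's data into two halves of size $n_0=\lfloor n/2\rfloor$, and put $N_0=n_0E$. For each $z\in\cZ$ proceed as follows, using only the first halves in steps 1 and 2.
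\begin{enumerate}
\item In environment 1, compute the sample covariance $\hat\Sigma$ of $x^z$, and regress $y$ on $x^z$ with an intercept. With slope $\hat\beta$ and residual standard deviation $\hat\sigma$, set $\hat r=(y-\hat\beta^\top x^z)/\hat\sigma$. Keep $z$ if $\hat\Sigma$ is singular or $\hat\sigma=0$.
\item Let $\hat c_e$ be the mean of $\hat r$ in environment $e$. Let $\hat\phi_e$ be the Gaussian density with covariance $\hat\Sigma$, centered at that environment's sample mean of $x^z$. Put
\[
\hat S_\pm=\{e:\pm\hat c_e\ge\delta/2\},\qquad \hat f_\pm=\frac1E\sum_{e\in\hat S_\pm}\hat\phi_e,\qquad \hat K=\int\hat f_+\wedge\hat f_- .
\]
Keep $z$ if $N_0\hat K<\delta^{-3}$.
\item Otherwise put $w_\pm=(\hat f_+\wedge\hat f_-)/\hat f_\pm$, and compute from the second halves
\[
T=\frac1{N_0}\sum_{e\in\hat S_+}\sum_iw_+(x^z_{ei})\mathbf 1\{\hat r_{ei}>0\}-\frac1{N_0}\sum_{e\in\hat S_-}\sum_iw_-(x^z_{ei})\mathbf 1\{\hat r_{ei}>0\}.
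\]
Reject $z$ if $T\ge\delta\hat K/12$, and keep it if not.
\end{enumerate}
The test uses no knowledge of the graph, the weights, the shifts or $\tau$.

\section{Theory}\label{sec:theory}

\begin{itemize}
\item Section~\ref{sec:main} gives the exponents of the margin and of the sample complexity under random shifts.
\item Section~\ref{sec:ext} treats nearly linear mechanisms, nonlinear causal models and held-out environments.
\end{itemize}

\subsection{Main results}\label{sec:main}

Let $C=\frac12\log(1+\tau^2)$, the capacity of the Gaussian channel with signal-to-noise ratio $\tau^2$. Define $F(R)=\sup_{\rho\ge0}F_\rho(R)$, where
\begin{equation}\label{eq:F}
F_\rho(R)=\begin{cases}\dfrac\rho2\log\Big(1+\dfrac{\tau^2}{1+\rho}\Big)-\rho R,&0\le\rho\le1,\\[2ex]
\dfrac\rho2\log\Big(1+\dfrac{\tau^2}{2\rho}\Big)-(2\rho-1)R,&\rho\ge1.\end{cases}
\end{equation}
The function $F$ is convex and non-increasing, with $F(0)=\tau^2/4$. It is positive for $R<C$ and zero for $R\ge C$. Where it is positive, it increases strictly with $\tau$.

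\begin{theorem}[Exponent of the margin]\label{thm:margin}
Under Assumptions~\ref{as:shift}--\ref{as:nondeg},
\[
-\frac1k\log\mu_{\min}\ \stackrel{P}{\longrightarrow}\ F(R).
\]
\end{theorem}

In example \eqref{eq:star}, every wrong selector has intercepts that vary on the scale of the noise. Yet its margin is $\ee^{-k\tau^2/4+o(k)}$ when $E$ grows polynomially. This is consistent with the contraction theorem of \citet{wu}, but it shows that $\mu_{\min}$ need not grow as the environments move apart. The next theorem shows that the small margin limits every valid method.

\begin{theorem}[Sample complexity]\label{thm:sample}
Suppose Assumptions~\ref{as:shift}--\ref{as:nondeg} hold, and fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $\nu<F(R)$. Every confidence set that is valid at level $\alpha$ contains any given $z\in\cZ$ with $|z|\ge k-1$ with probability at least $1-\alpha-o(1)$. Hence ICP reports any given feature with probability at most $\alpha+o(1)$. The ideal posterior mass of $z^*$ tends to zero in probability.
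\item[(b)] Let $\nu>\max\{R,F(R)\}$. For large $k$, the selectors kept by the overlap test form a confidence set that is valid at level $\alpha$. With probability tending to one, they are exactly the invariant selectors in $\cZ$. The ideal posterior mass of these selectors tends to one in probability.
\end{enumerate}
\end{theorem}

Part (a) does not use $E\ge k^3$, so it also covers two environments. Since $\nu\ge R$ always holds, the critical exponent of the total sample size is $\nu^*(R)=\max\{R,F(R)\}$.

\begin{corollary}[Best number of environments]\label{cor:best}
With subexponentially many environments, the critical exponent is $\nu^*(0)=\tau^2/4$. Its minimum over $R$ is $\frac14\log(1+\tau^2/2)$, attained when $R$ equals this value.
\end{corollary}
\begin{proof}
Let $R_0=\frac12\log(1+\tau^2/2)$. As $F(R)\ge F_1(R)=R_0-R$, we have $\nu^*\ge R_0/2$. For $\rho\le1$, concavity of the logarithm gives $F_\rho(R_0/2)\le R_0\{2\rho/(1+\rho)-\rho/2\}\le R_0/2$. For $\rho\ge1$, we have $F_\rho(R_0/2)\le\rho R_0-(2\rho-1)R_0/2=R_0/2$.
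\end{proof}

The cheapest design therefore uses about $(1+\tau^2/2)^{k/4}$ environments, with a comparatively small sample in each.

\subsection{Extensions and relaxations of assumptions}\label{sec:ext}

\parhead{Nearly linear mechanisms.} One might suspect that the lower bound needs irregular mechanisms. For subexponential samples it does not. Let $\cP_z(\ell)\subset\cP_z$ contain the laws with
\[
y\mid x^z\sim\cN\big(\beta^\top x^z+\sigma h(x^z),\ \sigma^2\big),
\]
where $h$ is $\ell$-Lipschitz in the Mahalanobis norm of the within-environment covariance of $x^z$.

\begin{proposition}[Vanishing nonlinearity]\label{prop:smooth}
Suppose Assumption~\ref{as:shift} holds with $\tau$ fixed, $k\le p$, $k\to\infty$ and $\log N=o(k)$. Put $\ell=25\sqrt{\log(kE)/k}$, which tends to zero. The conclusions of Theorem~\ref{thm:sample}(a) about confidence sets and ICP hold even if validity is required only over the classes $\cP_z(\ell)$.
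\end{proposition}

\parhead{Nonlinear causal models.} The threshold in $E$ needs neither linearity nor Gaussian noise.

\begin{assumption}[Independent interventions]\label{as:general}
The variables follow a structural causal model on a directed acyclic graph. The outcome takes at most $q$ values and has a fixed conditional law given its parents. Each feature is $x^{(j)}=f_j(\mathrm{parents},\varepsilon_j)$, where $f_j$ is Borel and one-to-one in $\varepsilon_j$. Each environment independently draws $\theta=(\theta_1,\dots,\theta_p)$ from a product law. Its noises are then independent, with densities $W_j(\cdot\mid\theta_j)$. Let $\bar W_j$ be the average of $W_j$ over $\theta_j$, and put $\imath_j=\log\{W_j(\varepsilon_j\mid\theta_j)/\bar W_j(\varepsilon_j)\}$. There are constants $s_0,b_0>0$ with $\Ex\,\ee^{s_0\imath_j}\le b_0$ for all $j$.
\end{assumption}

The role of capacity is played by $C_p=\sum_jI(\theta_j;\varepsilon_j)$. It equals $pC$ for Gaussian shifts, and it grows as more features are perturbed. Let $\mu_\infty(z)=I(y;\theta\mid x^z)$ be the discrepancy in the whole population of environments.

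\begin{theorem}[Threshold in nonlinear models]\label{thm:general}
Under Assumption~\ref{as:general}, there is $c>0$, depending only on $s_0$ and $b_0$, with the following property. Let $\sqrt p\le\omega\le p$ and $\epsilon_\omega=c^{-1}q\sqrt p\,\exp(-c\omega^2/p)$.
\begin{enumerate}
\item[(a)] If $\log E\le C_p-\omega$, then $\Ex\mu(z)\le\epsilon_\omega$ for every $z$ such that $(y,x^{-z})$ takes at most $q$ values. This includes the selector of all features.
\item[(b)] If $\log E\ge C_p+\omega$, then $\Ex\max_{z\in\{0,1\}^p}\{\mu_\infty(z)-\mu(z)\}\le\epsilon_\omega$.
\end{enumerate}
\end{theorem}

For fixed $q$, the bound vanishes once $\omega$ is a large multiple of $\sqrt{p\log p}$. Below the threshold, the full feature set looks invariant however strongly the outcome's children are perturbed. Above it, every selector shows essentially its whole population discrepancy.

\parhead{Held-out environments.} The pooled conditional succeeds by memorizing the observed environments. This suggests scoring it on new ones. The idea combines leave-one-domain-out validation \citep[see][]{gulrajani} with split likelihood ratios \citep{wasserman}.

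Let environments be drawn independently from any population in which $z^*\in\cZ$ is invariant, with conditional $p_*$. Fit positive conditional densities $\hat g_z$ on training environments by any method. In each of $m$ new environments, fit positive local densities $\hat p_{e,z}$ on an auxiliary sample, and then draw $n$ test observations. The \emph{held-out posterior} is proportional to $\prod\hat g_z/\hat p_{e,z}$. Products and sums here run over the $nm$ test observations. Define
\[
\gamma(z)=\inf_{g'}\Ex\Big[1-\int\sqrt{g'(y\mid x^z)\,p_e(y\mid x^z)}\,dy\Big],\qquad
\mathrm{Reg}=\sum\log\frac{p_*}{\hat g_{z^*}}+\max_{z\in\cZ}\sum\log\frac{p_e(y\mid x^z)}{\hat p_{e,z}(y\mid x^z)}.
\]
The infimum is over all conditional densities, and the expectation is over a new environment and its features.

\begin{theorem}[Contraction of the held-out posterior]\label{thm:held}
Suppose $\gamma(z)\ge\gamma>0$ for every $z\in\cZ$ that is not invariant in the population, and let $\alpha\in(0,1)$. With probability at least $1-2\alpha-|\cZ|\ee^{-m\gamma/8}$, these selectors have total held-out posterior mass at most
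\[
|\cZ|^2\alpha^{-3}\exp(\mathrm{Reg}-nm\gamma).
\]
Under Assumption~\ref{as:shift}, $\gamma(z)=1-(1+v_z/2)^{-1/4}$, where $v_z=\Var(c_e\mid x^z)\ge\Delta(z)^2/(1+\tau^2)$. This quantity is non-decreasing in $\tau$.
\end{theorem}

The theorem needs no overlap and no condition on the pooled fits of wrong selectors. For this margin, larger shifts do help. In example \eqref{eq:star}, least-squares fits give consistency with polynomially many observations (Section~\ref{sec:pfheld}). There is no conflict with Theorem~\ref{thm:sample}, because the guarantee covers only mechanisms that can be learned from other environments.

\parhead{Practical guidelines.} The expected log loss of any classifier of $e$ from $x^z$ bounds $\mu(z)$ from above, by Proposition~\ref{prop:basic}. If that loss is far below $1/N$, any evidence against $z$ comes from the model for the mechanism. The experiments of \citet{wu} use linear Gaussian fits, so Theorem~\ref{thm:sample} does not predict their failure. Proposition~\ref{prop:smooth} shows, however, that in our setting such conclusions can rest on almost exact linearity. An analyst who wants flexible fits should keep $k$ small or hold out environments.

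\section{Discussion and future works}\label{sec:disc}

Interventions help invariant prediction by changing the conditionals of wrong selectors. They also hurt it by revealing the environment. Under Assumptions~\ref{as:shift}--\ref{as:nondeg}, the second effect alone sets the exponent of both the margin and the sample complexity.

The exact exponent is proved only for linear Gaussian data with shifts proportional to the noise. For nonlinear models we obtain the threshold and an upper bound on the discrepancy. The lower bound concerns valid confidence sets and the ideal posterior under a uniform prior. It does not exclude point estimators that prefer small sets or simple mechanisms. The overlap test enumerates $\cZ$, and we make no claim about its running time or about variational approximations.

Two questions remain. One is the exponent for mechanism classes of limited size, such as networks with far fewer units than there are environments. The other is the best design when the shifts can be chosen and $\tau$ may shrink with $k$.

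\newpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

\section{Additional Theory and Proofs}

\parhead{Notation.} We write $\phi$ for the standard Gaussian density in any dimension, $\Phi$ for the univariate distribution function, and $\pi$ for the $\cN(0,\tau^2)$ density. The letter $c$ without a subscript denotes positive constants that do not depend on $k$, the graph or the selector. We use $\Phi(t)-\frac12\ge t/3$ for $0\le t\le1$, and
\begin{equation}\label{eq:log}
\log(1+t)\le t^s/s\qquad(t\ge0,\ 0<s\le1).
\end{equation}

\subsection{Preliminary lemmas}

The first lemma removes the graph from the problem. Put $r=(y-\beta_z^\top x^z)/\sigma_z$.

\begin{lemma}[Canonical form]\label{lem:canon}
Under Assumption~\ref{as:shift}, let $|z|=d+1\ge1$. There is an invertible linear map $x^z\mapsto\xi=(u,t)\in\mathbb R^d\times\mathbb R$, not depending on the shifts, such that in environment $e$
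\[
(u,t,r)\sim\cN\big((a_e,b_e,c_e),\ I_{d+2}\big).
\]
The means are i.i.d.\ centered Gaussian vectors with covariance at most $\tau^2I$. Moreover $a_e\sim\cN(0,\tau^2I_d)$ is independent of $(b_e,c_e)$.
\end{lemma}
\begin{proof}
The coordinates of $x^z$ are linearly independent linear forms in $\varepsilon+\theta_e$. Within an environment, $r$ has unit variance and is uncorrelated with $x^z$. So its form is a unit vector orthogonal to their span. Choose an orthonormal basis of that span whose first $d$ vectors have zero outcome coordinate. Then $(u,t,r)=O(\varepsilon+\theta_e)$, where $O$ has orthonormal rows. The mean $O\theta_e$ has covariance $\tau^2(I-oo^\top)$, where $o$ is the outcome column of $O$. The first $d$ entries of $o$ vanish.
\end{proof}

Write $m_e=(a_e,b_e)$ and $\phi_e(\xi)=\phi(\xi-m_e)$. For the empty selector, $\xi$ lies in a one-point space and $\phi_e=1$.

For $0\le\rho\le1$, put $\psi_\rho(u)=\int\pi(a)\phi(u-a)^{1/(1+\rho)}da$ on the real line. For $\rho\ge1$, put $\lambda_\rho=(1+\tau^2/(2\rho))^{-1}$. Gaussian integration gives
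\begin{equation}\label{eq:gauss}
\int\psi_\rho^{1+\rho}=\ee^{-F_\rho(0)}\quad(\rho\le1),\qquad
\iint\pi(a)\pi(a')\,\ee^{-(a-a')^2/(8\rho)}\,da\,da'=\lambda_\rho^{1/2}\quad(\rho\ge1).
\end{equation}

\begin{lemma}[Upper bound]\label{lem:upper}
Suppose Assumption~\ref{as:shift} holds and $k^{-1}\log E\to R$. For each $\epsilon>0$, the probability that $\mu(z)>\ee^{-k(F(R)-\epsilon)}$ tends to zero, uniformly over $z\in\cZ$ with $|z|\ge k-1$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:basic} and Lemma~\ref{lem:canon}, $\mu(z)$ is at most
\[
H=H(e\mid u)=\frac1E\sum_e\int\phi(u-a_e)\log\Big(1+\sum_{e'\ne e}\frac{\phi(u-a_{e'})}{\phi(u-a_e)}\Big)du,
\]
where $u$ has dimension $d\ge k-2$. It suffices to show, for each fixed $\rho$ and $\epsilon$, that $H\le\ee^{-k(F_\rho(R)-\epsilon)}$ with probability tending to one. For $\rho=0$, use $H\le\log E$.

Let $0<\rho\le1$ and $s=1/(1+\rho)$. Subadditivity of $t\mapsto t^s$ and \eqref{eq:log} give
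\[
\log\Big(1+\sum t_j\Big)\le(1+\rho)\log\Big(1+\sum t_j^s\Big)\le\frac2\rho\Big(\sum t_j^s\Big)^\rho .
\]
Since $1-s\rho=s$, it follows that
\begin{equation}\label{eq:gal}
H\le\frac2{\rho E}\sum_e\int\phi(u-a_e)^s\Big(\sum_{e'\ne e}\phi(u-a_{e'})^s\Big)^\rho du .
\end{equation}
Independence, Jensen's inequality and \eqref{eq:gauss} yield $\Ex H\le(2/\rho)E^\rho\ee^{-dF_\rho(0)}=\ee^{-kF_\rho(R)+o(k)}$.

Let $\rho\ge1$. The case $\rho=1$ of \eqref{eq:gal} reads $H\le(2/E)\sum_{e\ne e'}\exp(-\|a_e-a_{e'}\|^2/8)$. Subadditivity and \eqref{eq:gauss} give
\[
\Ex H^{1/\rho}\le2E^{2-1/\rho}\lambda_\rho^{d/2}=\ee^{-kF_\rho(R)/\rho+o(k)}.
\]
Markov's inequality finishes both cases.
\end{proof}

For the lower bound we describe the typical way in which two codewords are confused. Let $Q$ be a nondegenerate Gaussian law of $(a,a',u)\in\mathbb R^3$ that is symmetric in $a$ and $a'$. Define
\[
J_Q=\Ex_Q\log\frac{Q(a,a')}{\pi(a)\pi(a')},\qquad
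L_Q=\Ex_Q\log\frac{Q(u\mid a,a')}{\phi(u-a)},\qquad
I_Q=\Ex_Q\log\frac{Q(a\mid u)}{\pi(a)} .
\]

\begin{lemma}[Tilted laws]\label{lem:tilt}
For every $R\in(0,C)$ there is such a $Q$ with $J_Q\le2R$, $I_Q\ge R$ and $J_Q+L_Q-R\le F(R)$.
\end{lemma}
\begin{proof}
We define a continuous family $Q_\rho$, and write $J_\rho,L_\rho,I_\rho$ for its three quantities.

For $0\le\rho\le1$, let $u$ have density $\ee^{F_\rho(0)}\psi_\rho^{1+\rho}$. Given $u$, let $a$ and $a'$ be independent with density $\pi(a)\phi(u-a)^{1/(1+\rho)}/\psi_\rho(u)$. Then
\[
\log\frac{Q(u)}{\phi(u-a)}=F_\rho(0)-(1+\rho)\log\frac{Q(a\mid u)}{\pi(a)} .
\]
Therefore
\begin{equation}\label{eq:fam1}
J_\rho+L_\rho=2I_\rho+\Ex_Q\log\frac{Q(u)}{\phi(u-a)}=F_\rho(0)+(1-\rho)I_\rho .
\end{equation}
Data processing gives $J_\rho\le\KL(Q\,\|\,\pi\otimes\pi\otimes Q_u)=2I_\rho$. Also $I_0=C$.

For $\rho\ge1$, let $Q(a,a')\propto\pi(a)\pi(a')\ee^{-(a-a')^2/(8\rho)}$ and $u\mid a,a'\sim\cN((a+a')/2,1)$. The two definitions agree at $\rho=1$. Write $\lambda=\lambda_\rho$. Here $L_\rho=\Ex_Q(a-a')^2/8$, and \eqref{eq:gauss} gives $J_\rho=-L_\rho/\rho-\frac12\log\lambda$. That is,
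\begin{equation}\label{eq:fam2}
L_\rho=F_\rho(0)-\rho J_\rho .
\end{equation}
The variables $(a+a')/2$ and $(a-a')/2$ are independent, with variances $\tau^2/2$ and $\lambda\tau^2/2$. Hence $J_\rho=\frac12(\lambda-1-\log\lambda)$, which tends to zero as $\rho\to\infty$. Also $\Ex_Qa^2=(1+\lambda)\tau^2/2$ and $\Var(a\mid u)=(\lambda_1+\lambda)\tau^2/2\le\lambda\tau^2$. So
\[
I_\rho=\frac12\Big\{\frac{\Ex_Qa^2}{\tau^2}-1-\log\frac{\Var(a\mid u)}{\tau^2}\Big\}\ge\frac{\lambda-1}4-\frac12\log\lambda\ge\frac{J_\rho}2 .
\]

Thus $J_\rho\le2I_\rho$ for all $\rho$. If $R\ge I_1$, choose $\rho\le1$ with $I_\rho=R$. If $J_1/2\le R<I_1$, choose $\rho=1$. If $R<J_1/2$, choose $\rho>1$ with $J_\rho=2R$. In each case $J_\rho\le2R$ and $I_\rho\ge R$, and \eqref{eq:fam1} or \eqref{eq:fam2} gives $J_\rho+L_\rho-R=F_\rho(R)$.
\end{proof}

\begin{lemma}[Overlap of two random codebooks]\label{lem:code}
Let $a_1,\dots,a_M,a'_1,\dots,a'_M$ be i.i.d.\ $\cN(0,\tau^2I_k)$, and put
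\[
V_M=\int\Big(\sum_i\phi(u-a_i)\Big)\wedge\Big(\sum_j\phi(u-a'_j)\Big)du .
\]
Suppose $k^{-1}\log M\to R<\infty$ and $M\ge k^3/8$. For each $\epsilon>0$ and all large $k$, we have $V_M\ge M\ee^{-k(F(R)+\epsilon)}$ except with probability $\ee^{-ck^3}$.
\end{lemma}
\begin{proof}
\textbf{Step 1: a lower bound by typical pairs.} Fix $R'\in(0,C)$ and consider codebooks of size $G=\lceil\ee^{kR'}\rceil$. Take $Q$ from Lemma~\ref{lem:tilt} for the rate $R'$. Let $J'=\KL(Q_a\|\pi)$. Since $J_Q=2J'+I(a;a')$, we have $J'\le R'$. From now on $Q$ and $\pi$ denote $k$-fold products.

Let $\eta=k^{2/3}$. Consider the four log ratios
\[
\log\frac{Q(a,a')}{\pi(a)\pi(a')},\qquad\log\frac{Q(a)}{\pi(a)},\qquad\log\frac{Q(u\mid a,a')}{\phi(u-a)},\qquad\log\frac{Q(a\mid u)}{\pi(a)} .
\]
Let $\cT$ be the set of triples for which they lie within $\eta$ of $kJ_Q$, $kJ'$, $kL_Q$ and $kI_Q$ respectively, also after swapping $a$ and $a'$. Let $\cT_0$ be the set of pairs that meet the conditions on the first two ratios. Chebyshev's inequality gives $Q(\cT)\to1$.

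For each $u$, the set $\{a:Q(a\mid u)\ge\ee^{kI_Q-\eta}\pi(a)\}$ has $\pi$-measure at most $\ee^{-kR'+\eta}$. Let $D(u)$ be the number of the $2G$ codewords that lie in it. At most $D(u)^2$ pairs $(i,j)$ have $(a_i,a'_j,u)\in\cT$. For each such pair, the integrand of $V_G$ is at least $\ee^{-kL_Q-\eta}Q(u\mid a_i,a'_j)$. Averaging over these pairs gives $V_G\ge\ee^{-kL_Q-\eta}Z$, where
\[
Z=\sum_{i,j}\int_{\{u:\,(a_i,a'_j,u)\in\cT\}}\frac{Q(u\mid a_i,a'_j)}{D(u)^2}\,du .
\]

\textbf{Step 2: two moments.} Given $(a_i,a'_j)$, the mean of $D(u)$ is at most $2+2G\ee^{-kR'+\eta}\le6\ee^\eta$. On $\cT$ we have $\pi(a)\pi(a')\ge\ee^{-kJ_Q-\eta}Q(a,a')$. By Jensen's inequality,
\[
\Ex Z\ge G^2\,\ee^{-kJ_Q-3\eta}\,Q(\cT)/36 .
\]
Next, $Z$ is at most the number of pairs $(a_i,a'_j)$ in $\cT_0$. A given pair lies in $\cT_0$ with probability at most $\ee^{-kJ_Q+\eta}$. On $\cT_0$ we have $Q(a'\mid a)\ge\ee^{k(J_Q-J')-2\eta}\pi(a')$. So, conditionally on either member of a pair, the probability is at most $\ee^{-k(J_Q-J')+2\eta}$. Sorting two pairs by the number of codewords they share, we get
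\[
\Ex Z^2\le\ee^{3\eta}\big(G^4\ee^{-2kJ_Q}+2G^3\ee^{-2kJ_Q+kJ'}+G^2\ee^{-kJ_Q}\big)\le4\ee^{3\eta}G^4\ee^{-2kJ_Q}.
\]
The last step uses $J'\le R'$ and $J_Q\le2R'$. By the Paley--Zygmund inequality, $Z\ge\Ex Z/2$ with probability at least $\ee^{-o(k)}$. On that event, Lemma~\ref{lem:tilt} gives
\begin{equation}\label{eq:block}
V_G\ge G^2\ee^{-k(J_Q+L_Q)-o(k)}\ge G\,\ee^{-kF(R')-o(k)} .
\end{equation}

\textbf{Step 3: amplification.} Suppose $R>0$. By continuity of $F$, choose $0<R'<\min\{R,C\}$ with $F(R')\le F(R)+\epsilon/2$. Take $\lfloor M/G\rfloor$ disjoint blocks of size $G$ from each codebook and pair them. A minimum of sums is at least the sum of the minima. So $V_M$ is at least a sum of $\lfloor M/G\rfloor$ independent copies of $V_G$.

The number of copies that satisfy \eqref{eq:block} is binomial, with mean at least $\lfloor M/G\rfloor\ee^{-o(k)}\ge\ee^{ck}$. It is at least half its mean except with probability $\exp(-\ee^{ck}/8)$. In that case $V_M\ge M\ee^{-kF(R')-o(k)}$, as required.

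If $R=0$, use blocks of size one. With probability at least $1/2$ we have $\|a_1-a_1'\|^2\le2\tau^2k$, and then
\[
V_1=2\Phi(-\|a_1-a'_1\|/2)\ge\ee^{-k\tau^2/4-o(k)} .
\]
At least $M/4$ blocks satisfy this, except with probability $\ee^{-M/8}$.
\end{proof}

We now return to the model. For a selector $z$, put
\[
S_\pm=\{e:\pm c_e\ge\delta\},\qquad f_\pm=\frac1E\sum_{e\in S_\pm}\phi_e,\qquad K(z)=\int f_+\wedge f_- .
\]

\begin{lemma}[Uniform overlap]\label{lem:unif}
Under Assumptions~\ref{as:shift}--\ref{as:nondeg}, fix $\epsilon>0$. With probability tending to one, every non-invariant $z\in\cZ$ has $K(z)\ge\ee^{-k(F(R)+\epsilon)}$.
\end{lemma}
\begin{proof}
Fix such a $z$, and let $S'_\pm=\{e\in S_\pm:|b_e|\le3\tau\}$. As $\Delta(z)\ge\delta$, an environment falls in each of these sets with probability at least $\Phi(-1)-2\Phi(-3)>0.15$. So both have at least $M=\lceil E/8\rceil$ members, except with probability $2\ee^{-cE}$. For the empty selector, where we read $b_e=0$, this already gives $K\ge1/8$.

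Otherwise, condition on all the $(b_e,c_e)$ and keep $M$ members of each set. By Lemma~\ref{lem:canon}, their vectors $a_e$ remain i.i.d.\ Gaussian. For $|t|\le1$ we have $\phi(t-b_e)\ge\phi(1+3\tau)$. Extend each $a_e$ to $k$ coordinates by independent $\cN(0,\tau^2)$ entries. This can only decrease the overlap, since the integral of a minimum is at most the minimum of the integrals. Hence
\[
K(z)\ge2\phi(1+3\tau)\,V_M/E .
\]
Apply Lemma~\ref{lem:code} with $\epsilon/2$. The total failure probability is $O(\ee^{-ck^3})$, which allows a union bound over $|\cZ|\le\ee^{2k^2}$ selectors.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:margin}}

The upper bound on $\mu_{\min}$ is Lemma~\ref{lem:upper}, applied to the large non-invariant selector in Assumption~\ref{as:nondeg}. For the lower bound, define the Hellinger discrepancy
\[
\chi(z)=\frac1E\sum_e\int\phi_e(\xi)\Big(1-\int\sqrt{p_e(y\mid\xi)\,g(y\mid\xi)}\,dy\Big)d\xi .
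\]
Any two densities satisfy $\frac12\mathrm{TV}(f,f')^2\le1-\int\sqrt{ff'}\le\frac12\KL(f\|f')$.

Fix $\xi$. The event $\{r>0\}$ has conditional probability $\Phi(c_e)$ in environment $e$. If $g(\cdot\mid\xi)$ gives it probability at most $1/2$, then $g(\cdot\mid\xi)$ is at total variation distance at least $\delta/3$ from every local conditional with $e\in S_+$. Otherwise the same holds for $S_-$. Integrating over $\xi$ gives
\begin{equation}\label{eq:hell}
\mu(z)\ge2\chi(z)\ge\delta^2K(z)/9 .
\end{equation}
Since $\delta=\ee^{-o(k)}$, Lemma~\ref{lem:unif} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sample}}

\parhead{Part (a).} Let $|z|\ge k-1$. Given the shifts, $P^z$ belongs to $\cP_z$. By Lemma~\ref{lem:upper}, $N\mu(z)\to0$ in probability. Proposition~\ref{prop:basic} then gives $\Ex\,\mathrm{TV}(P,P^z)\to0$, uniformly in $z$. So a valid set contains $z$ with probability at least $1-\alpha-o(1)$. For the claim about ICP, take a selector of size $k-1$ that omits the given feature.

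Given the shifts, $\Ex(1-\Lambda(z))_+=\mathrm{TV}(P,P^z)$. So the probability that $\Lambda(z)<1/2$ tends to zero uniformly. Fix $k$ distinct selectors of size $k-1$. By Markov's inequality, at least half of them have $\Lambda\ge1/2$ with probability tending to one. As $\Lambda(z^*)=1$, the posterior mass of $z^*$ is then at most $4/k$.

\parhead{Part (b), the posterior.} Given the shifts, independence and $1-t\le\ee^{-t}$ yield $\Ex\sqrt{\Lambda(z)}\le\ee^{-N\chi(z)}$. By \eqref{eq:hell} and Lemma~\ref{lem:unif}, with probability tending to one every non-invariant $z$ has $N\chi(z)\ge\ee^{ck}$. The sum of $\sqrt{\Lambda(z)}$ over these selectors therefore tends to zero in probability. So does their posterior mass, because $\Lambda(z^*)=1$.

\parhead{Part (b), the test.} Since $\nu>R$, we have $n\ge\ee^{ck}$. The test is unchanged by invertible linear maps of $x^z$. Both under $\cP_z$ and under Assumption~\ref{as:shift}, we may therefore work with $\xi\sim\cN(m_e,I)$. All bounds below hold for large $k$, uniformly in $z$ and in the law. Put $\zeta=\ee^{-k^3}$.

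\textbf{Step 1: the fitted densities.} By Gaussian and Wishart tail bounds, every sample mean and $\hat\Sigma$ are within $n^{-1/3}$ of their targets, in Euclidean and operator norm, except with probability $\zeta$. Condition on first halves with this property.

Let $\mathcal B_e$ be the ball of radius $k^2$ about $m_e$. On $\mathcal B_e$ we have $|\log(\hat\phi_e/\phi_e)|=O(k^4n^{-1/3})$, so $|\phi_e-\hat\phi_e|\le\delta^2\hat\phi_e$ there. The integral of $\phi_e+\hat\phi_e$ outside $\mathcal B_e$ is at most $\zeta$. With $\tilde f_\pm=E^{-1}\sum_{e\in\hat S_\pm}\phi_e$, it follows that
\begin{equation}\label{eq:fit}
\int\tilde f_+\wedge\tilde f_-\le(1+\delta^2)\hat K+2\zeta,\qquad
\int\big|w_\pm\tilde f_\pm-\hat f_+\wedge\hat f_-\big|\le\delta^2\hat K+\zeta .
\end{equation}
The second bound applies whenever the weights are defined.

\textbf{Step 2: concentration.} Suppose $N_0\hat K\ge\delta^{-3}$. Then $\zeta\le\delta^2\hat K$, because $N_0=\ee^{O(k)}$. The variable $N_0T$ is a sum of independent terms in $[-1,1]$. By \eqref{eq:fit}, its variance is at most $N_0\int(w_+\tilde f_++w_-\tilde f_-)\le3N_0\hat K$. Bernstein's inequality gives
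\begin{equation}\label{eq:bern}
\Pr\big(|T-\Ex T|\ge\delta\hat K/24\big)\le2\exp(-c\delta^2N_0\hat K)\le2\exp(-c/\delta)\le\zeta .
\end{equation}

\textbf{Step 3: validity.} Under a law in $\cP_z$, the function $A(\xi)=\Pr(\hat r>0\mid\xi)$ is the same in every environment. If the test reaches its third step, then \eqref{eq:fit} gives
\[
\Ex T=\int(w_+\tilde f_+-w_-\tilde f_-)A\le4\delta^2\hat K .
\]
By \eqref{eq:bern} and Step 1, $z$ is rejected with probability at most $2\zeta$. This proves validity. Under Assumption~\ref{as:shift}, the law given the shifts lies in $\cP_z$ for each invariant $z$. As $\zeta|\cZ|\to0$, all invariant selectors are kept with probability tending to one.

\textbf{Step 4: power.} Let $z$ be non-invariant under Assumption~\ref{as:shift}, and use the coordinates of Lemma~\ref{lem:canon}. Then $\hat r=(r-\hat v^\top\xi)/\hat s$, where $\hat v$ and $\hat s$ are the slope and residual standard deviation from regressing $r$ on $\xi$. Except with probability $O(\zeta)$, the following all hold. First, $\|\hat v\|$ and $|\hat s-1|$ are $O(n^{-1/3})$. Second, all sample means of $(\xi,r)$ are accurate to that order. Third, $\|(m_e,c_e)\|\le k^2$ for every $e$. Consequently $|\hat c_e-c_e|\le\delta/8$, and $|\hat v^\top\xi|\le\delta/8$ on every $\mathcal B_e$.

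In particular $\hat S_\pm\supseteq S_\pm$. Work on the event of Lemma~\ref{lem:unif} with $\epsilon<\nu-F(R)$. The first bound in \eqref{eq:fit} gives $\hat K\ge K(z)/2$. Hence $N_0\hat K\ge\ee^{ck}\ge\delta^{-3}$, and the test reaches its third step.

For $e\in\hat S_+$ and $\xi\in\mathcal B_e$, the event $\{\hat r>0\}$ has conditional probability
\[
\Phi(c_e-\hat v^\top\xi)\ge\Phi(\delta/4)\ge\tfrac12+\tfrac\delta{12}.
\]
For $e\in\hat S_-$, it is likewise at most $\frac12-\frac\delta{12}$. Using \eqref{eq:fit} again,
\[
\Ex T\ge\Big(\frac12+\frac\delta{12}\Big)\int w_+\tilde f_+-\Big(\frac12-\frac\delta{12}\Big)\int w_-\tilde f_--2\zeta\ge\Big(\frac\delta6-4\delta^2\Big)\hat K .
\]
By \eqref{eq:bern}, $z$ is rejected, apart from a further event of probability $\zeta$. A union bound over $\cZ$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:smooth}}

Fix $z\in\cZ$ with $|z|\ge k-1$, and use Lemma~\ref{lem:canon} with $d\ge k-2$. Put $c_{\max}=\max_e|c_e|$ and $s_e(u)=\langle a_e,u\rangle/(d\tau^2)$. Define
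\[
h(u)=\max_e\Big\{c_e+6c_{\max}\min\big(s_e(u)-\tfrac23,\ 0\big)\Big\}.
\]
With probability tending to one, $c_{\max}\le2\tau\sqrt{\log(kE)}$ and $\max_e\|a_e\|\le2\tau\sqrt d$. For large $k$, the Lipschitz constant of $h$ is then at most $24\sqrt{\log(kE)/d}\le\ell$.

Let $u$ come from environment $e$. Over the joint draw of the shifts and $u$, each $s_{e'}(u)$ is an average of $d$ i.i.d.\ sub-exponential variables. Its mean is one if $e'=e$ and zero otherwise. So, except with probability $2E\ee^{-ck}$, we have $s_e(u)\ge2/3$ and $s_{e'}(u)\le1/3$ for all $e'\ne e$. In that case the $e$th term of the maximum equals $c_e$, and the others are at most $-c_{\max}$. Hence $h(u)=c_e$.

Form a new law by replacing each conditional $r\sim\cN(c_e,1)$ with $r\sim\cN(h(u),1)$, keeping $p_e(x^z)$ and $p_e(x^{-z}\mid x^z,y)$. It lies in $\cP_z(\ell)$ with probability tending to one. The two laws can be coupled so that an observation is unchanged whenever $h(u)=c_e$. The expected total variation distance between the samples is thus at most $2NE\ee^{-ck}$, which tends to zero. Conclude as in Theorem~\ref{thm:sample}(a). \qed

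\subsection{Proof of Theorem~\ref{thm:general}}

Let $p_\theta$ be the law of one observation given $\theta$, and let $\bar p$ be its average over $\theta$. The feature noises are a function of $(x,y)$. Conversely, $(x,y)$ is generated from them by a randomization that does not involve $\theta$. Therefore $\log(dp_\theta/d\bar p)=\imath$, where $\imath=\sum_j\imath_j$.

The $\imath_j$ are independent, and $\Ex\imath=C_p$. They are uniformly sub-exponential, because $\Ex\ee^{-\imath_j}\le1$ and $\Ex\ee^{s_0\imath_j}\le b_0$. So there are $b>0$ and $s_1\in(0,1]$, depending only on $s_0$ and $b_0$, with
\[
\Ex\ee^{s(\imath-C_p)}\le\ee^{bps^2}\qquad(|s|\le s_1).
\]
Take $s=c_1\omega/p$, where $c_1=\min\{s_1/2,\,1/(4b)\}$. Then
\begin{equation}\label{eq:s}
s^{-1}\ee^{-s\omega+2bps^2}\le c_1^{-1}\sqrt p\,\ee^{-c_1\omega^2/(2p)} .
\end{equation}

\parhead{Part (a).} Let $\imath_z$ be the log likelihood ratio of $p_\theta$ to $\bar p$ for $x^z$ alone. By symmetry, we may suppose that the observation comes from environment 1. Jensen's inequality over the other environments, followed by \eqref{eq:log}, gives
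\[
\Ex\mu(z)\le\Ex\log\Big(1+\sum_{e\ge2}\frac{p_e(x^z)}{p_1(x^z)}\Big)\le\Ex\log(1+E\ee^{-\imath_z})\le s^{-1}E^s\,\Ex\ee^{-s\imath_z}.
\]
Put $w=(y,x^{-z})$. Since $w$ takes at most $q$ values, $\ee^{-\imath_z}\le\ee^{-\imath}/\bar p(w\mid x^z)$ and $\Ex[1/\bar p(w\mid x^z)]\le q$. The Cauchy--Schwarz and Jensen inequalities give $\Ex\ee^{-s\imath_z}\le q^s\ee^{-sC_p+2bps^2}$. Now use \eqref{eq:s}.

\parhead{Part (b).} Let $d_e(z)=\Ex_{p_e(x^z)}\KL\big(p_e(y\mid x^z)\,\|\,\bar p(y\mid x^z)\big)$. These variables are i.i.d.\ and nonnegative, with mean $\mu_\infty(z)$. Let $\hat p=E^{-1}\sum_ep_e$, whose conditional given $x^z$ is $g$. By the chain rule, for all $z$ at once,
\[
\frac1E\sum_ed_e(z)=\mu(z)+\Ex_{\hat p(x^z)}\KL\big(g(y\mid x^z)\,\|\,\bar p(y\mid x^z)\big)\le\mu(z)+\KL(\hat p\,\|\,\bar p).
\]
As in part (a), symmetry, Jensen's inequality and \eqref{eq:log} give
\[
\Ex\KL(\hat p\,\|\,\bar p)\le\Ex\log(1+\ee^{\imath}/E)\le s^{-1}\ee^{-s\omega+bps^2}.
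\]

It remains to control the averages. As $y$ is discrete, $d_e(z)\le-\Ex_{p_e}\log\bar p(y\mid x^z)$. Since $t\log^2t\le1$ on $(0,1]$, we get $\Ex d_e(z)^2\le q$. The inequality $\ee^{-t}\le1-t+t^2/2$ for $t\ge0$ then gives $\Ex\exp\{t(\mu_\infty(z)-d_e(z))\}\le\ee^{qt^2/2}$ for $t\ge0$. The maximal inequality over $2^p$ selectors yields
\[
\Ex\max_z\Big\{\mu_\infty(z)-\frac1E\sum_ed_e(z)\Big\}\le\sqrt{2qp/E}\le\sqrt{2qp}\,\ee^{-\omega^2/(2p)} .
\]
Add the last two displays and use \eqref{eq:s}. \qed

\subsection{Proof of Theorem~\ref{thm:held}}\label{sec:pfheld}

Condition on the training data. For a non-invariant $z$, put
\[
\chi_e=\Ex_{p_e(x^z)}\Big[1-\int\sqrt{\hat g_z(y\mid x^z)\,p_e(y\mid x^z)}\,dy\Big],\qquad
\Lambda'(z)=\prod\frac{\hat g_z(y\mid x^z)}{p_e(y\mid x^z)} .
\]
The $\chi_e$ are i.i.d.\ in $[0,1]$, with mean at least $\gamma$. By the Chernoff bound, $\sum_e\chi_e\ge m\gamma/2$ for all such $z$, except with probability $|\cZ|\ee^{-m\gamma/8}$. Given test environments with this property, $\Ex\sqrt{\Lambda'(z)}\le\ee^{-nm\gamma/2}$. By Markov's inequality, except with probability $\alpha$,
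\[
\sum_z\Lambda'(z)\le\Big(\sum_z\sqrt{\Lambda'(z)}\Big)^2\le|\cZ|^2\alpha^{-2}\ee^{-nm\gamma},
\]
where the sums run over non-invariant selectors.

Write $\mathrm{Reg}_1$ and $\mathrm{Reg}_2$ for the two terms of $\mathrm{Reg}$. The unnormalized weight of $z$ is at most $\Lambda'(z)\ee^{\mathrm{Reg}_2}$. The product $\prod\hat p_{e,z^*}/p_*$ has mean at most one, so it is at most $1/\alpha$ except with probability $\alpha$. The weight of $z^*$ is then at least $\alpha\ee^{-\mathrm{Reg}_1}$. Dividing gives the stated bound.

Now suppose Assumption~\ref{as:shift} holds. By the Cauchy--Schwarz inequality, the largest mean affinity that $g'$ can attain at $x^z$ is the $L^2$ norm of $\Ex[\sqrt{p_e(\cdot\mid x^z)}\mid x^z]$. Its square is $\Ex\exp\{-(c'-c'')^2/8\}$, where $c'$ and $c''$ are independent draws of the intercept given $x^z$. These draws are Gaussian with variance $v_z$, so the square equals $(1+v_z/2)^{-1/2}$. This gives the formula for $\gamma(z)$. By Lemma~\ref{lem:canon},
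\[
v_z=\Delta(z)^2-\frac{\mathrm{Cov}(b_e,c_e)^2}{1+\Var(b_e)}\ge\frac{\Delta(z)^2}{1+\tau^2}.
\]
Equivalently, $v_z=\min_{s}\{\Var(c_e-sb_e)+s^2\}$. The variance in braces is proportional to $\tau^2$, so $v_z$ is non-decreasing in $\tau$. \qed

\parhead{Least-squares fits in the example.} In example \eqref{eq:star}, with $z^*\in\cZ$ and $p\le\ee^k$, we may take $\gamma$ to be a positive constant. Let $n=1$ and $m=\lceil20k^2/\gamma\rceil$. Fit every $\hat g_z$ by Gaussian least squares on $n'$ observations from one training environment. Fit every $\hat p_{e,z}$ in the same way on $n'$ auxiliary observations.

Suppose $n'\ge k^5$, and use the coordinates of Lemma~\ref{lem:canon}. With probability tending to one, all test points have norm $O(k^2)$ and all parameter errors are $O(k^4/\sqrt{n'})$, uniformly in $z$ and $e$. Each term of $\mathrm{Reg}$ is then $k^{O(1)}/\sqrt{n'}$. A polynomial $n'$ therefore gives $\mathrm{Reg}\le m\gamma/2$. Theorem~\ref{thm:held} with $\alpha=1/k$ shows that the held-out posterior mass of $z^*$ tends to one.

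\end{document}
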